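# A Short Proof of Partial Inference in Structured Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the guarantee of Ke and Honorio for recovering at least $k$ of $n$ binary labels from noisy edge observations by semidefinite programming. Their success probability carries a combinatorial prefactor and can exceed one, so the theorem is false as printed. We prove it with the prefactor removed, for the same graphs, noise levels and values of $k$, and we improve its error term $\epsilon$ to $n^{-3/2}\epsilon^{5/2}$. The printed inequality also follows whenever its right-hand side is at most $1-n^{-3/2}$. The proof compares the two values of a single edge sign and applies Markov's inequality. The only matrix result it assumes is the spectral theorem.

## 1 Introduction

Segmenting an image, tagging a sentence and dividing a network into communities are all instances of *structured prediction*, in which many interacting labels must be chosen together. When the interactions are the edges of a graph $\mathcal G=(\mathcal V,\mathcal E)$, inference takes the form

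$$
\operatorname*{maximize}_{y}\quad \sum_{i\in\mathcal V}\psi_i(y_i)+\sum_{ij\in\mathcal E}\psi_{ij}(y_i,y_j),
$$

with unary potentials $\psi_i$ and pairwise potentials $\psi_{ij}$.

Several works treat the potentials as noisy observations of a hidden binary labeling. Globerson et al. (2015) bounded the Hamming error on grids, and Foster et al. (2018) did so using tree decompositions. Exact recovery by a semidefinite program (SDP) was established by Abbe et al. (2014) for random and regular graphs, and by Bello and Honorio (2019) for general graphs with sufficient expansion. More recently, Zheng and Honorio (2026) analyzed a spectral estimator.

Our subject is Theorem 1 of Ke and Honorio (2023), in its June 2023 arXiv version, which concerns the recovery of at least $k$ labels by the same SDP. We address both its statement and its proof.

- **The statement.** The claimed success probability is $(n-k+1)\binom nk(1-\epsilon_k)$ for an explicit $\epsilon_k$. On complete graphs this can tend to infinity, so the literal statement cannot be proved. We prove the bound $1-\epsilon_k$, and show that the printed bound survives whenever it stays slightly below one. Up to a factor of two in the error, the corrected bound also follows from Bello and Honorio (2019, Theorem 2). Our main contribution is therefore the proof.

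- **The proof.** Both papers split a signed Laplacian into its mean, a diagonal fluctuation and an off-diagonal fluctuation. Bello and Honorio apply the matrix Bernstein inequality to each fluctuation. Ke and Honorio apply it to one, and treat the other by a mixed Chernoff bound and a case analysis. The standard proof of matrix Bernstein rests in turn on Lieb's concavity theorem (Tropp, 2012). We keep the Laplacian whole, and use no matrix concentration theorem, no concavity theorem and no Golden–Thompson inequality.

The ingredients have the following sources. Applying Markov's inequality to a trace exponential is due to Ahlswede and Winter (2002), and Oliveira (2010) placed a deterministic compensator inside the exponential. The closest argument is that of Mackey et al. (2014), who build on Chatterjee (2007). They resample one summand, apply a mean value trace inequality, bound a conditional variance and integrate a differential inequality. Our Lemma 1 is the rank-one case of their trace inequality. We use it as a stability estimate, in the spirit of the scalar argument of Steinke and Ullman (2017).

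**Summary of our contribution.** We choose a matrix $M$ so that every edge makes a nonpositive contribution to $\mathbb E\operatorname{tr}(Me^M)$. The scalar inequality $e^t\le 1+te^t$ then gives $\mathbb E\operatorname{tr}e^M\le n$, and the recovery guarantee follows. There is no variance to estimate, no differential inequality to integrate and no induction over edges. Every lemma used for the main theorem is proved in this paper.

## 2 Preliminaries

This section fixes the model and records the claim under study. We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-one vector, and $\langle A,Y\rangle=\operatorname{tr}(AY)$ for symmetric matrices.

### 2.1 Generative Model

Let $\mathcal G=([n],\mathcal E)$ be a connected simple graph with $n\ge2$, and let $0<p,q<1/2$.

**Definition 1 (Observations).** A vector $y^*\in\{\pm1\}^n$ is hidden. Each edge $ij$ carries an independent sign $z_{ij}$, equal to $-1$ with probability $p$. We observe the symmetric matrix $A$ with $A_{ij}=z_{ij}y_i^*y_j^*$ on edges and zeros elsewhere. We also observe a vector $w$, obtained by flipping each entry of $y^*$ independently with probability $q$.

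The maximum degree of $\mathcal G$ is $\Delta$, and its Cheeger constant is

$$
\phi=\min_{1\le |S|\le n/2}\frac{|\mathcal E(S,[n]\setminus S)|}{|S|}.
$$

We have $\phi>0$ by connectivity, and $\phi\le\Delta$ by taking $S$ to be a single node.

### 2.2 Two-stage Inference Algorithm

The first stage of the algorithm of Bello and Honorio (2019) solves

$$
\operatorname*{maximize}_Y\ \langle A,Y\rangle
\qquad\text{subject to}\qquad Y\succeq0,\quad \operatorname{diag}(Y)=\mathbf 1. \tag{1}
$$

If the solution is $\hat y\hat y^\top$, the second stage returns whichever of $\pm\hat y$ has the larger inner product with $w$.

### 2.3 The Partial Inference Claim

For an integer $n/2\le k\le n$, let $P_k$ be the probability that (1) has a unique solution and that this solution equals $\hat y\hat y^\top$ for a sign vector $\hat y$ agreeing with $y^*$ in at least $k$ positions. In particular, $P_k\ge P_n$. Put

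$$
a=\frac{(1-2p)^2\phi^4}{512p(1-p)\Delta^3+11(1-2p)(1-p)\Delta\phi^2}
$$

and

$$
\begin{aligned}
\epsilon_k=ne^{-a}
&+k\exp\left(-\frac{2(1-2p)^2}{\Delta}\Big(\frac{\phi^2}{16\Delta}-(n-k)\Big)^2\right)\\
&+(n-k)\exp\left(-\frac{2(1-2p)^2}{\Delta}\Big(\frac{\phi^2}{16\Delta}-(2k+\Delta-n)\Big)^2\right).
\end{aligned}
$$

Theorem 1 of Ke and Honorio (2023) asserts that

$$
P_k\ \ge\ B_k:=\sum_{i=k}^n\binom nk(1-\epsilon_k). \tag{2}
$$

### 2.4 Useful Definitions

Conjugating $A$ and $Y$ by the diagonal matrix $\operatorname{Diag}(y^*)$ preserves the objective and the constraints of (1). In analyzing the first stage we therefore assume $y^*=\mathbf 1$.

For an edge $ij$ with $i<j$, let $u_{ij}$ be the unit vector with $1/\sqrt2$ in position $i$, $-1/\sqrt2$ in position $j$, and zeros elsewhere. The Laplacian and the signed Laplacian are

$$
L=2\sum_{ij\in\mathcal E}u_{ij}u_{ij}^\top,
\qquad
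L_z=2\sum_{ij\in\mathcal E}z_{ij}u_{ij}u_{ij}^\top=\operatorname{Diag}(A\mathbf 1)-A.
$$

Both annihilate $\mathbf 1$. Let $\lambda_2$ be the minimum of $x^\top Lx$ over unit vectors $x\perp\mathbf 1$. Finally, set

$$
\sigma=2\sqrt{p(1-p)},\qquad
c=\frac{\sqrt{1-p}-\sqrt p}{\sqrt{1-p}+\sqrt p}=\frac{1-2p}{1+\sigma}.
$$

The number $c\in(0,1)$ is chosen so that

$$
p(1+c)^2=(1-p)(1-c)^2. \tag{3}
$$

## 3 Technical Lemmas

We need two known deterministic facts. Their short proofs are in Appendix A. The first is a special case of Mackey et al. (2014, Lemma 3.4). For the second, see Mohar (1989).

**Lemma 1 (Rank-one Stability).** *Let $H$ be a real symmetric matrix, $u$ a unit vector and $0<t<1$. Then*

$$
u^\top e^{H+2t\,uu^\top}u\ \le\ \frac{1+t}{1-t}\;u^\top e^Hu .
$$

**Lemma 2 (Cheeger's Inequality).** $\lambda_2\ge\phi^2/(2\Delta)$.

## 4 Recovery through Semidefinite Programming

We first recover the labels up to a global sign, and then determine the sign.

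### 4.1 First Stage: Recovering the Label Structure

We use the same optimality certificate as Abbe et al. (2014) and Bello and Honorio (2019). It can be verified directly.

**Lemma 3 (Sufficient Condition for Recovery).** *If $x^\top L_zx>0$ for every unit vector $x\perp\mathbf 1$, then $\mathbf 1\mathbf 1^\top$ is the unique solution of (1).*

*Proof.* Write a feasible matrix as $Y=\sum_r x_rx_r^\top$. Since $Y$ has unit diagonal,

$$
\langle A,\mathbf 1\mathbf 1^\top\rangle-\langle A,Y\rangle=\langle L_z,Y\rangle=\sum_r x_r^\top L_zx_r\ge0 .
$$

Equality forces every $x_r$ to be a multiple of $\mathbf 1$, and then $Y=\mathbf 1\mathbf 1^\top$. ∎

**Theorem 1.** *For every connected graph $\mathcal G$, every $0<p<1/2$ and every $n/2\le k\le n$,*

$$
1-P_k\ \le\ 1-P_n\ \le\ n\,e^{-c^2\lambda_2/2}\ \le\ n^{-3/2}\epsilon_k^{5/2}. \tag{4}
$$

*In particular, the program (1) recovers at least $k$ labels with probability at least $1-\epsilon_k$.*

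*Proof.* Define

$$
M=\frac c2\,(cL-L_z)=c\sum_{ij\in\mathcal E}(c-z_{ij})\,u_{ij}u_{ij}^\top .
$$

*Step 1: flip one edge.* Fix an edge $ij$ and condition on all the other signs. Let $g_+$ and $g_-$ be the values of $u_{ij}^\top e^Mu_{ij}$ when $z_{ij}=+1$ and $z_{ij}=-1$. Changing the sign from $+1$ to $-1$ adds $2c\,u_{ij}u_{ij}^\top$ to $M$, so Lemma 1 gives $g_-\le\frac{1+c}{1-c}g_+$. By (3), the conditional expectation of $(c-z_{ij})\,u_{ij}^\top e^Mu_{ij}$ is

$$
p(1+c)g_--(1-p)(1-c)g_+\ \le\ \frac{p(1+c)^2-(1-p)(1-c)^2}{1-c}\,g_+=0 .
$$

Taking expectations and summing over the edges gives $\mathbb E\operatorname{tr}(Me^M)\le0$.

*Step 2: apply Markov's inequality.* For every real $t$ we have $1-t\le e^{-t}$, that is, $e^t\le1+te^t$. Applied to the eigenvalues of $M$, this yields

$$
\mathbb E\operatorname{tr}e^M\le n+\mathbb E\operatorname{tr}(Me^M)\le n .
$$

Suppose $\mathbf 1\mathbf 1^\top$ is not the unique solution of (1). By Lemma 3, some unit vector $x\perp\mathbf 1$ has $x^\top L_zx\le0$. Then $x^\top Mx\ge c^2\lambda_2/2$, so $\operatorname{tr}e^M\ge e^{c^2\lambda_2/2}$. By Markov's inequality this has probability at most $ne^{-c^2\lambda_2/2}$.

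*Step 3: compare constants.* We have $\Delta\ge\phi$ and $(1-2p)(1-p)\ge(1-2p)^2=1-\sigma^2$. Hence the denominator of $a$ is at least

$$
\big(128\sigma^2+11(1-\sigma^2)\big)\Delta\phi^2\ \ge\ 10(1+\sigma)^2\Delta\phi^2,
$$

because the two coefficients differ by $(1-10\sigma)^2+7\sigma^2$. With Lemma 2, this gives $a\le c^2\phi^2/(10\Delta)\le c^2\lambda_2/5$. Since $e^{-a}\le\epsilon_k/n$,

$$
ne^{-c^2\lambda_2/2}\le ne^{-5a/2}\le n^{-3/2}\epsilon_k^{5/2}.
$$

This proves (4). The last assertion follows from (4) if $\epsilon_k\le1$, and is trivial otherwise. ∎

We next compare Theorem 1 with the printed claim.

**Proposition 1 (Status of the Printed Bound).**

1. *Inequality (2) holds if $k=n$. It also holds whenever $B_k\le1-n^{-3/2}$.*
2. *On the complete graph with $n$ even and $p$ fixed, $B_{n-1}=(2-o(1))n$. Thus (2) is false for large $n$.*
3. *On the same graph, for every large even $n$ there is a $p$ with $P_{n-1}<B_{n-1}<1$. Thus some margin below one is necessary in part 1.*

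*Proof.* For part 1, note that $B_n=1-\epsilon_n$, and that there is nothing to prove if $B_k\le0$. If $B_k>0$, then $\epsilon_k<1$, and (4) gives $P_k>1-n^{-3/2}$.

For part 2, we have $\phi=n/2$, $\Delta=n-1$ and $\phi^2/(16\Delta)\sim n/64$. With $k=n-1$, also $n-k=1$ and $2k+\Delta-n=2n-3$. All three exponents in $\epsilon_{n-1}$ are therefore $-\Theta(n)$. Hence $\epsilon_{n-1}\to0$, while $B_{n-1}=2n(1-\epsilon_{n-1})$.

For part 3, suppose every edge sign is $-1$. The objective at $yy^\top$ is then $n-(\mathbf 1^\top y)^2$, so a balanced vector beats every vector with at least $n-1$ correct labels. Hence $P_{n-1}\le1-4^{-|\mathcal E|}$ for all $p\in[1/4,1/2)$. On the other hand, $B_{n-1}$ is continuous in $p$. It exceeds one at $p=1/4$ by part 2, and it is negative near $p=1/2$, where $\epsilon_{n-1}\to2n$. It therefore takes a value in $(1-4^{-|\mathcal E|},1)$. ∎

**Remark 1.** Reading the summand in (2) as $\binom ni(1-\epsilon_i)$ does not repair the claim, since the sum in part 2 is then asymptotic to $n$. The original proof assigns probability at least $1-\epsilon_k$ to *each* labeling with $k$ correct entries, and adds over these disjoint events. In the example above, it invokes the Chernoff bound for the mislabeled node at a negative deviation, whose sign is lost on squaring.

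**Remark 2.** By (4), whenever $1-\epsilon_k$ is positive for some $k$, all $n$ labels are recovered with probability above $1-n^{-3/2}$. So neither (2) nor Theorem 1 describes a regime in which partial recovery succeeds and exact recovery typically fails. We make no claim that the constant in the exponent of (4) is optimal.

### 4.2 Second Stage: Recovering the Sign

The second stage is handled as in Bello and Honorio (2019, Theorem 3). We include it to obtain a guarantee for the whole algorithm.

**Theorem 2.** *The two-stage algorithm returns $y^*$ with probability at least*

$$
1-ne^{-c^2\lambda_2/2}-e^{-(1-2q)^2n/2}.
$$

## 5 Example Graphs

We specialize Theorem 1 to the two families considered by Ke and Honorio. Both bounds hold for every $n/2\le k\le n$.

**Corollary 1 (Complete Graphs).** *On the complete graph, $P_k\ge1-ne^{-(1-2p)^2n/8}$.*

**Definition 2 (Regular Expander).** A $d$-regular graph is an expander with constant $h>0$ if $\phi\ge hd$.

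**Corollary 2 (Expander Graphs).** *On a $d$-regular expander with constant $h$,*

$$
P_k\ge1-ne^{-(1-2p)^2h^2d/16}.
$$

*In particular, $P_k\ge1-1/n$ when $d\ge32\log n/\big((1-2p)^2h^2\big)$.*

## Appendix A: Proofs

**Proof of Lemma 1.** By convexity, the average of the exponential over an interval is at most the average of its endpoint values. Thus, for all real $\alpha,\beta$,

$$
(\alpha-\beta)(e^\alpha-e^\beta)\le\tfrac12(\alpha-\beta)^2(e^\alpha+e^\beta). \tag{5}
$$

Let $D=2t\,uu^\top$ and $K=H+D$. Choose orthonormal eigenbases with $Kf_r=\alpha_rf_r$ and $Hh_s=\beta_sh_s$, and put $\gamma_{rs}=f_r^\top h_s$. Then

$$
f_r^\top Dh_s=(\alpha_r-\beta_s)\gamma_{rs},\qquad
f_r^\top(e^K-e^H)h_s=(e^{\alpha_r}-e^{\beta_s})\gamma_{rs}.
$$

Apply (5) to $(\alpha_r,\beta_s)$, multiply by $\gamma_{rs}^2$, and sum over $r,s$:

$$
\langle D,e^K-e^H\rangle\le\tfrac12\sum_{r,s}(f_r^\top Dh_s)^2(e^{\alpha_r}+e^{\beta_s})=\tfrac12\langle D^2,e^K+e^H\rangle .
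$$

Since $D^2=4t^2uu^\top$, this reads $u^\top e^Ku-u^\top e^Hu\le t\,(u^\top e^Ku+u^\top e^Hu)$, which rearranges to the claim. ∎

**Proof of Lemma 2.** This is the standard level-set argument. Take a unit vector $x\perp\mathbf 1$ with $x^\top Lx=\lambda_2$, and subtract a median of its entries to obtain $v$. Then $\|v\|\ge1$ and $v^\top Lv=\lambda_2$.

Put $b_i=v_i|v_i|$. For $t>0$, each of the sets $\{i:b_i>t\}$ and $\{i:b_i<-t\}$ has at most $n/2$ nodes. Applying the definition of $\phi$ to both and integrating over $t$ gives the first inequality in

$$
\phi\|v\|^2\le\sum_{ij\in\mathcal E}|b_i-b_j|
\le\sum_{ij\in\mathcal E}|v_i-v_j|\,(|v_i|+|v_j|)
\le\sqrt{2\Delta\lambda_2}\,\|v\| .
$$

The last inequality uses Cauchy–Schwarz and $(|v_i|+|v_j|)^2\le2v_i^2+2v_j^2$. Since $\|v\|\ge1$, we conclude that $\phi^2\le2\Delta\lambda_2$. ∎

**Proof of Theorem 2.** If the first stage returns $y^*y^{*\top}$, the second can err only when $w^\top y^*\le0$. Hoeffding's inequality states that a sum of $n$ independent $\pm1$ variables falls at least $t>0$ below its mean with probability at most $e^{-t^2/(2n)}$. Apply it to $w^\top y^*$ with $t=(1-2q)n$, and add the failure probability in (4). ∎

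**Proof of Corollaries 1 and 2.** Since $\sigma\le1$, we have $c\ge(1-2p)/2$. The complete graph has $\lambda_2=n$, and a $d$-regular expander with constant $h$ has $\lambda_2\ge h^2d/2$ by Lemma 2. Substitute these into (4). ∎
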